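\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Annealing Quantised Neural Networks: Exact Conditions for the\\ Compositional Convergence of Features and Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantised neural networks (QNNs) can be trained by replacing their stair-shaped activations with regularisations that are gradually sharpened.
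Spallanzani, Leonardi and Benini gave conditions on the layer-wise annealing rates which suffice for the features of a regularised Heaviside network to converge, and noted that their theorem does not cover gradients.
We first replace their conditions with a necessary and sufficient one, valid for all quantisers and all monotone regularisations: a scalar recursion gives the exact worst-case feature error.
We then extend compositional convergence to the backward pass.
Consider $D$ quantised layers regularised by unimodal noise of scales $\beta_1,\dots,\beta_D$, and smooth, compactly supported data densities.
The backpropagated population gradient converges to the true population gradient of the QNN, locally uniformly on an open set of parameters of full measure, provided that $\beta_1=o(\beta_3\cdots\beta_D)$.
This condition is also necessary under a tail assumption, which holds for uniform and triangular noise with any schedule, and for normal and logistic noise with any power-law schedule.
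For power laws and these four noise types, convergence of features imposes no order on the layers, whereas convergence of gradients does.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Running deep networks on small devices calls for models that use little memory and simple arithmetic.
Quantised neural networks (QNNs) meet this need by restricting weights and features to a few levels \cite{Hubara2018}.
Their activations are stair functions, so backpropagation produces no useful signal.
One remedy is to smooth each activation and to remove the smoothing gradually, with one schedule per layer.
For this approach to be sound, the smoothed network should approach the QNN, and its gradients should approach those of the QNN's population loss.

\paragraph{Background \& related work}
The straight-through estimator (STE) differentiates a surrogate of each stair function \cite{Bengio2013}.
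Additive noise annealing (ANA) obtains the surrogates by averaging over noise whose size changes during training \cite{Spallanzani2019,Spallanzani2022}.
Hardening the layers from input to output works well in experiments \cite{Severa2019,Spallanzani2022,Smith2026}.
This order has been motivated heuristically by exploding gradients \cite{Spallanzani2019} and by gradients that frozen activations block \cite{Smith2026}.

The result closest to ours is the compositional convergence theorem of Spallanzani, Leonardi and Benini \cite[Theorem~2]{Spallanzani2022}, which goes back to \cite{Leonardi2020}.
It gives sufficient conditions for the pointwise convergence of features.
It is restricted to Heaviside activations and to strictly increasing regularisations whose value at the threshold tends to $1$.
Thus it excludes multi-level quantisers, compactly supported noise and centred symmetric noise.
Its authors also point out that it does not relate the regularised gradient to the gradient of the population loss.

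Yin et al.\ \cite{Yin2019} proved a positive correlation between STE gradients and population gradients for one quantised layer and Gaussian inputs.
Kim et al.\ \cite{Kim2020} observed that the population gradient vanishes in the hidden layers after the first.
Eamaz \cite{Eamaz2027} studies where straight-through training of deep networks ends, with a fixed surrogate and a finite data set.
For programs with discontinuous branches, Lee et al.\ \cite{Lee2018} expressed the true gradient through boundary terms.
Wagner et al.\ \cite{Wagner2024} proved uniform convergence of smoothed gradients, with a single smoothing scale, when the parameters act through a diffeomorphism of the random input.
The inner parameters of a network do not act in this way, and we will see that a single scale can then fail.
Two questions remain.
Exactly which schedules make the features converge?
And which make the gradients converge?

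\paragraph{Main contributions}
We strengthen the compositional convergence theorem as follows:
\begin{itemize}
\item we compute the worst-case feature error exactly, for all quantisers, monotone regularisations, layer sizes and symmetric weight alphabets; this gives a necessary and sufficient condition for convergence at any prescribed rate (Theorem~\ref{th:forward});
\item we recover the theorem of \cite{Spallanzani2022} and prove a converse (Corollary~\ref{th:converse});
\item we prove compositional convergence of population gradients at any depth, with an error bound governed by $\beta_1/(\beta_3\cdots\beta_D)$, and a matching lower bound under a tail assumption (Theorem~\ref{th:backward});
\item we turn both criteria into inequalities on the exponents of power-law schedules, and find schedules that satisfy every hypothesis of \cite{Spallanzani2022} while their gradient error is unbounded (Corollary~\ref{th:power}).
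\end{itemize}
Section~\ref{sec:analysis} sets the notation and states the theorems, Section~\ref{sec:schedules} applies them to ANA, and Section~\ref{sec:conclusions} discusses their scope.
All proofs are in Appendix~\ref{app:proofs}.

\section{Analysing compositional convergence}
\label{sec:analysis}

\subsection{Quantisers and regularised networks}

A \textbf{quantiser} is a non-decreasing step function $\sigma:\R\to\R$ with a finite, non-empty set $\Theta$ of jump points, called \textbf{thresholds}.
We write $\Delta_\theta>0$ for the jump at $\theta$.
The value $\sigma(\theta)$ may be anywhere between the one-sided limits.
The Heaviside function $H\coloneqq\chi_{[0,\infty)}$ is an example.

We consider networks with $D\ge1$ quantised layers and an affine output layer of index $L=D+1$.
The \textbf{layer sizes} are $n_0,\dots,n_L$, the \textbf{input space} is a non-empty set $X_0\subseteq\R^{n_0}$, and the \textbf{parameter} is $\m=(\W_\ell,\bb_\ell)_{\ell=1}^L$.
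Layer $\ell\le D$ has a quantiser $\sigma_\ell$ with thresholds $\Theta_\ell$.
It also has a \textbf{regularisation}, by which we mean any family of non-decreasing functions $\sigma_{\lambda,\ell}:\R\to[\min\sigma_\ell,\max\sigma_\ell]$, $\lambda>0$.
Starting from $\tilde\x_0=\x_0$, the \textbf{quantised} and \textbf{regularised features} are
\begin{align*}
\x_\ell&\coloneqq\sigma_\ell(\s_\ell), & \s_\ell&\coloneqq\W_\ell\x_{\ell-1}+\bb_\ell,\\
\tilde\x_\ell&\coloneqq\sigma_{\lambda,\ell}(\tilde\s_\ell), & \tilde\s_\ell&\coloneqq\W_\ell\tilde\x_{\ell-1}+\bb_\ell,
\end{align*}
where activations act component-wise.
The outputs are $\Phi_\m(\x_0)\coloneqq\W_L\x_D+\bb_L$ and $\Phi_{\lambda,\m}(\x_0)\coloneqq\W_L\tilde\x_D+\bb_L$.
We use maximum norms, and asymptotic notation refers to $\lambda\to0$.
The \textbf{feature error} is $e_\ell(\lambda)\coloneqq\|\tilde\x_\ell-\x_\ell\|$.

In this notation, \cite[Theorem~2]{Spallanzani2022} reads as follows.
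Let $\sigma_\ell=H$, and let $\sigma_{\lambda,\ell}$ be continuous, strictly increasing and pointwise convergent to $H$.
Suppose that continuous, non-decreasing rates $r_\ell(\lambda)\to0$ satisfy, for all $\eps>0$ and all $\ell$,
\begin{equation}\label{eq:old}
\sigma_{\lambda,\ell}^{-1}(\eps r_\ell)\to0,\qquad
\sigma_{\lambda,\ell}^{-1}(1-\eps r_\ell)\to0,\qquad
\frac{1-\sigma_{\lambda,\ell}(0)}{r_\ell}\to0,\qquad
\frac{r_{\ell-1}}{\sigma_{\lambda,\ell}^{-1}(1-\eps r_\ell)}\to0,
\end{equation}
the last condition being imposed for $\ell\ge2$.
Then $e_\ell=o(r_\ell)$ for every parameter and input.

\subsection{An exact criterion for features}

Let the entries of $\W_\ell$ range over a \textbf{weight alphabet} $A_\ell$, that is, a non-empty compact subset of $\R$ with $A_\ell=-A_\ell$.
Binary and ternary weights are examples.
Biases are real.
The \textbf{gain} of layer $\ell$ is $\kappa_\ell\coloneqq n_{\ell-1}\max A_\ell$.

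Fix $\delta_0\in(0,1]$ no larger than half the distance between any two thresholds of the same layer, and let $0<\delta\le\delta_0$.
A pair $(\m,\x_0)$ is \textbf{$\delta$-separated} if every component of $\s_\ell$, $\ell\le D$, either belongs to $\Theta_\ell$ or has distance at least $\delta$ from it.
Exact ties are allowed, so every pair is $\delta$-separated for small $\delta$.
With the finite sets $T_\ell^\delta\coloneqq\Theta_\ell+\{-\delta,0,\delta\}$, we define the \textbf{error envelope} by
\begin{equation}\label{eq:envelope}
E_0^\delta\coloneqq0,\qquad
E_\ell^\delta(\lambda)\coloneqq\max_{s\in T_\ell^\delta}\ \max_{\pm}\ \big|\sigma_{\lambda,\ell}\big(s\pm\kappa_\ell E_{\ell-1}^\delta(\lambda)\big)-\sigma_\ell(s)\big|.
\end{equation}
For an integer $k\ge1/\delta_0$, we write $E_\ell^{[k]}$ for the envelope with $\delta=1/k$ and all gains equal to $k$.

\begin{theorem}\label{th:forward}
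Fix the layer sizes, the quantisers and their regularisations.
Let $1\le\ell\le D$, and let $r$ be any positive function of $\lambda$.
\begin{itemize}
\item[(i)] For every $\lambda>0$ and $\delta\in(0,\delta_0]$, the maximum of $e_\ell(\lambda)$ over all $\delta$-separated pairs with weights in the given alphabets equals $E_\ell^\delta(\lambda)$.
\item[(ii)] We have $e_\ell=o(r)$ for all inputs and all networks with weights in the given alphabets if and only if $E_\ell^\delta=o(r)$ for all $\delta\in(0,\delta_0]$.
\item[(iii)] We have $e_\ell=o(r)$ for all inputs and all networks with real weights if and only if $E_\ell^{[k]}=o(r)$ for all $k\ge1/\delta_0$.
\end{itemize}
\end{theorem}

The choice $r\equiv1$ characterises plain convergence.
The condition in (iii) does not involve the layer sizes, so a schedule that works for all real-weighted networks of width one works at every width.
The theorem also settles how close \eqref{eq:old} is to being necessary.

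\begin{corollary}\label{th:converse}
Let $\sigma_\ell=H$, and let $\sigma_{\lambda,\ell}$ be continuous, strictly increasing and pointwise convergent to $H$.
\begin{itemize}
\item[(i)] If positive functions $r_\ell\to0$ satisfy \eqref{eq:old}, then $e_\ell=o(r_\ell)$ for all layers, real parameters and inputs.
\item[(ii)] If $e_\ell\to0$ for all layers, real parameters and inputs, then \eqref{eq:old} holds for some positive functions $r_\ell\to0$, not necessarily monotone or continuous.
\end{itemize}
\end{corollary}

\subsection{An exact criterion for gradients}

We now take the \textbf{noise regularisations} used by ANA:
\begin{equation}\label{eq:noise}
\sigma_{\lambda,\ell}(s)\coloneqq\E[\sigma_\ell(s-\nu_\ell)],\qquad
\nu_\ell\coloneqq\alpha_\ell(\lambda)+\beta_\ell(\lambda)\xi_\ell,\qquad
\alpha_\ell\to0,\quad 0<\beta_\ell\to0.
\end{equation}
Here $\xi_\ell$ has distribution function $F_\ell$ and a bounded density $f_\ell$, non-decreasing on $(-\infty,0]$ and non-increasing on $[0,\infty)$.
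We have
\begin{equation}\label{eq:explicit}
\sigma_{\lambda,\ell}(s)=\min\sigma_\ell+\sum_{\theta\in\Theta_\ell}\Delta_\theta F_\ell\Big(\frac{s-\theta-\alpha_\ell}{\beta_\ell}\Big),
\quad\text{and we set}\quad
\sigma'_{\lambda,\ell}(s)\coloneqq\sum_{\theta\in\Theta_\ell}\frac{\Delta_\theta}{\beta_\ell}f_\ell\Big(\frac{s-\theta-\alpha_\ell}{\beta_\ell}\Big).
\end{equation}

A \textbf{task} consists of a compact input space $X_0$ and a function $h\in C^2(\R^{n_L}\times\R^{n_0})$ with $h(\y,\x)=0$ for $\x\notin X_0$.
The \textbf{population loss} of the QNN is
\[
R(\m)\coloneqq\int h(\Phi_\m(\x),\x)\,d\x.
\]
For instance, $h(\y,\x)=\sum_c\mathcal L(\y,c)\,p(\x,c)$ describes classification with a smooth loss $\mathcal L$ and a smooth joint density $p$.
Backpropagation through the regularised network computes
\[
\uu_L\coloneqq\nabla_\y h(\Phi_{\lambda,\m}(\x),\x),\qquad
\uu_\ell\coloneqq\sigma'_{\lambda,\ell}(\tilde\s_\ell)\odot\W_{\ell+1}^{\top}\uu_{\ell+1}\quad(\ell\le D),
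\]
where $\odot$ is the component-wise product.
The \textbf{regularised population gradient} is
\[
\g_\lambda(\m)\coloneqq\Big(\int\uu_\ell\,\tilde\x_{\ell-1}^{\top}\,d\x,\ \int\uu_\ell\,d\x\Big)_{\ell=1}^{L}.
\]
When the densities $f_\ell$ are continuous, it is the gradient of $R_\lambda(\m)\coloneqq\int h(\Phi_{\lambda,\m}(\x),\x)\,d\x$.

The function $R$ can be discontinuous, so some parameters must be excluded.
A \textbf{pattern adjacent to} $\x_0$ is a vector $\y\in\R^{n_1}$ with $y_i\in\{\sigma_1(s_{1,i}-),\sigma_1(s_{1,i}+)\}$ for all $i$.
We call $\m$ \textbf{regular} if, for every $\x_0\in X_0$:
\begin{itemize}
\item[(R1)] the rows $\w_i$ of $\W_1$ for which $s_{1,i}\in\Theta_1$ are linearly independent;
\item[(R2)] when a pattern adjacent to $\x_0$ is fed to the quantised layers $2,\dots,D$, no pre-activation equals a threshold.
\end{itemize}
We denote the set of regular parameters by $\mathcal R$.
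Finally, with empty products equal to $1$, we define the \textbf{synchronisation ratio} $\rho$ and a remainder $\eta_\delta$:
\[
\rho(\lambda)\coloneqq\frac{\beta_1}{\beta_3\beta_4\cdots\beta_D},\qquad
\eta_\delta(\lambda)\coloneqq\E\min\{|\nu_1|,1\}+\sum_{\ell=1}^D\Prob(|\nu_\ell|>\delta).
\]
Note that $\eta_\delta\to0$ for every schedule and every $\delta>0$.

\begin{theorem}\label{th:backward}
Fix the layer sizes and the quantisers, and use the regularisations \eqref{eq:noise}.
\begin{itemize}
\item[(i)] For every task, $\mathcal R$ is open and $R\in C^1(\mathcal R)$. For any fixed weights, almost every choice of biases is regular.
\item[(ii)] For every task and every compact $\mathcal K\subset\mathcal R$, there are $C,\delta>0$ such that, for small $\lambda$,
\begin{equation}\label{eq:upper}
\sup_{\mathcal K}\|\g_\lambda-\nabla R\|\le C\,(\rho+\eta_\delta).
\end{equation}
\item[(iii)] Suppose that $D\ge3$, $n_2\ge2$, and that for some $A>0$
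\begin{equation}\label{eq:tail}
\Prob(\beta_2|\xi_2|>A)=o(\beta_3\cdots\beta_D).
\end{equation}
Then there are a task, a compact $\mathcal K\subset\mathcal R$ and $c>0$ such that $\sup_{\mathcal K}\|\g_\lambda-\nabla R\|\ge c\rho$ for small $\lambda$.
For Heaviside activations and symmetric noise with all $\alpha_\ell=0$, the set $\mathcal K$ can be a single point.
\end{itemize}
Hence, under the assumptions of (iii), $\g_\lambda\to\nabla R$ locally uniformly on $\mathcal R$ for every task if and only if
\begin{equation}\label{eq:law}
\beta_1=o(\beta_3\beta_4\cdots\beta_D).
\end{equation}
\end{theorem}

Put differently, the first layer must be sharper than layers $3,\dots,D$ taken together, and networks with $D\le2$ need no synchronisation.
Condition \eqref{eq:tail} is automatic when $\xi_2$ is bounded.
If all $\xi_\ell$ are bounded and $\alpha_1=O(\beta_1)$, then $\eta_\delta=O(\beta_1)$, so $\rho$ is the exact order of the worst-case error.

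An example shows where $\rho$ comes from.
Consider the network
\[
x_1=H(t),\qquad \x_2=\big(H(x_1-\tfrac14),H(x_1-\tfrac34)\big),\qquad x_3=H(x_{2,1}+x_{2,2}-1),\qquad x_\ell=H(x_{\ell-1}-\tfrac12)\quad(\ell\ge4),
\]
and regularise it with centred uniform noise.
On an interval of inputs of length comparable to $\beta_1$, the second layer outputs $(1,0)$, which the quantised network never does.
This output puts every later layer exactly on its threshold, where the slopes multiply to order $1/(\beta_3\cdots\beta_D)$.
The scale $\beta_2$ is absent because the second layer is steep only on a fraction of order $\beta_2$ of the first layer's transition region.
The main step in proving (ii) is to show that this cancellation occurs at every regular parameter.

\section{Consequences for ANA schedules}
\label{sec:schedules}

When the layers share an annealing range, ANA lets the noise scales decay as powers of a common parameter.
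We call the noise \textbf{light-tailed} if each $\xi_\ell$ has finite moments of all orders.
The uniform, triangular, normal and logistic noises of \cite{Spallanzani2022} are light-tailed.

\begin{corollary}\label{th:power}
Use \eqref{eq:noise} with $\beta_\ell=\lambda^{d_\ell}$, $d_\ell>0$.
\begin{itemize}
\item[(i)] Let the noise be light-tailed.
Suppose either that the quantisers are right-continuous and $\alpha_\ell=-\lambda^{a_\ell}$ with $0<a_\ell<d_\ell$, or that they take the midpoint value at each jump, $\alpha_\ell=0$ and $\xi_\ell$ is symmetric.
Then $e_\ell=O(\lambda^N)$ for every $N$ and all layers, real parameters and inputs.
\item[(ii)] Let $\sigma_\ell=H$ and $\alpha_\ell=-\lambda^{a_\ell}$ with $0<a_\ell<d_\ell$.
Let each $\xi_\ell$ be symmetric with $\Prob(\xi_\ell>t)\asymp t^{-q}$ as $t\to\infty$, where $q>0$.
Then $e_\ell\to0$ for all layers, real parameters and inputs if and only if $q(d_{\ell-1}-a_{\ell-1})>a_\ell$ for $\ell=2,\dots,D$.
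\item[(iii)] Let the noise be light-tailed, $D\ge3$ and $n_2\ge2$.
Then $\g_\lambda\to\nabla R$ locally uniformly on $\mathcal R$ for every task if and only if $d_1>d_3+d_4+\dots+d_D$.
\end{itemize}
\end{corollary}

Conditions \eqref{eq:old} were interpreted in \cite{Spallanzani2022} as asking for faster annealing near the input.
By (i), the features converge under light-tailed noise whatever the order of the exponents.
The constraint on the order comes from (iii).
Equal exponents violate it for every $D\ge3$.
Exponents proportional to $1/\ell$ satisfy it exactly up to $D=6$, since $\sum_{\ell=3}^{6}1/\ell<1<\sum_{\ell=3}^{7}1/\ell$.

For a concrete separation, take Heaviside activations and logistic noise with $\alpha_\ell=-\lambda$ and $\beta_\ell=\lambda^2$.
Then \eqref{eq:old} holds with $r_\ell=\lambda^2$, as is immediate from its equivalent form \eqref{eq:oldprime} below.
Yet for $D\ge4$ and $n_2\ge2$, Theorem~\ref{th:backward}(iii) gives a gradient error of at least $c\lambda^{-2(D-3)}$, which is unbounded.

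\section{Conclusions}
\label{sec:conclusions}

Compositional convergence of features is decided by the scalar recursion \eqref{eq:envelope}.
Compositional convergence of population gradients follows from \eqref{eq:law}, and is equivalent to it under the assumptions of Theorem~\ref{th:backward}(iii).
This gives a rigorous reason to anneal the first layer quickly.

Both theorems concern a fixed architecture whose activations are regularised in the forward pass, which is the expectation strategy of ANA.
The necessity statements are worst-case statements over parameters.
They do not say that a typical training run meets the bad parameters, and we make no claim about task accuracy.
We have not determined the exact condition for gradients when \eqref{eq:tail} fails; \eqref{eq:law} remains sufficient in that case.

\appendix
\section{Proofs}
\label{app:proofs}

\begin{lemma}\label{th:testpoints}
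Fix $\ell$, $\lambda$, $\delta\in(0,\delta_0]$ and $t\ge0$.
Suppose that $s\in\Theta_\ell$ or $\operatorname{dist}(s,\Theta_\ell)\ge\delta$, and that $|s'-s|\le t$.
Then
\[
|\sigma_{\lambda,\ell}(s')-\sigma_\ell(s)|\le\max_{z\in T_\ell^\delta}\max_\pm|\sigma_{\lambda,\ell}(z\pm t)-\sigma_\ell(z)|.
\]
\end{lemma}
\begin{proof}
If $s\in\Theta_\ell$, use monotonicity and $z=s$.
Otherwise, let $J$ be the connected component of $\{z:\operatorname{dist}(z,\Theta_\ell)\ge\delta\}$ containing $s$.
The quantiser is constant on $J$, and the finite endpoints of $J$ belong to $T_\ell^\delta$.
If $\sigma_{\lambda,\ell}(s')>\sigma_\ell(s)$, then $\sigma_\ell(s)$ is not the top level, so $J$ has a finite right endpoint $z$.
Monotonicity gives $\sigma_{\lambda,\ell}(s')-\sigma_\ell(s)\le\sigma_{\lambda,\ell}(z+t)-\sigma_\ell(z)$.
If $\sigma_{\lambda,\ell}(s')<\sigma_\ell(s)$, use the left endpoint in the same way.
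\end{proof}

\begin{lemma}\label{th:noise}
Assume \eqref{eq:noise}, fix $\delta>0$ and put $\tau_\ell\coloneqq\Prob(|\nu_\ell|>\delta)$.
For small $\lambda$, and with $C$ independent of $\lambda$:
\begin{itemize}
\item[(i)] $0\le\sigma'_{\lambda,\ell}\le C/\beta_\ell$, and $\sigma_{\lambda,\ell}$ is $C/\beta_\ell$-Lipschitz;
\item[(ii)] a threshold at distance at least $2\delta$ from $s$ contributes at most $C\tau_\ell$, in absolute value, to $\sigma_{\lambda,\ell}(s)-\sigma_\ell(s)$ and to $\sigma'_{\lambda,\ell}(s)$;
\item[(iii)] for $0<\eps<1/2$, the set $\{\eps\le F_\ell\le1-\eps\}$ is a compact interval of positive length on which $\inf f_\ell>0$;
\item[(iv)] if $\psi$ is Lipschitz on an interval, then $(\sigma_{\lambda,\ell}\circ\psi)'=\sigma'_{\lambda,\ell}(\psi)\,\psi'$ almost everywhere.
\end{itemize}
\end{lemma}
\begin{proof}
Claim (i) follows from \eqref{eq:explicit}.

For (ii), let $|z|\ge2\delta$.
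Then $|\Prob(\nu_\ell\le z)-H(z)|\le\tau_\ell$.
Once $|\alpha_\ell|\le\delta$, the density of $\nu_\ell$ is non-increasing on $[\delta,\infty)$ and non-decreasing on $(-\infty,-\delta]$, so its value at $z$ is at most $\tau_\ell/\delta$.

For (iii), continuity of $F_\ell$ shows that the set is an interval $[a,b]$ with $F_\ell(a)=\eps$ and $F_\ell(b)=1-\eps$.
There is mass on both sides of it, so $f_\ell$ is positive at some $a'<a$ and some $b'>b$.
Unimodality gives $f_\ell\ge\min\{f_\ell(a'),f_\ell(b')\}$ on $[a,b]$.

For (iv), $f_\ell$ has at most countably many discontinuities.
Thus $\sigma'_{\lambda,\ell}$ is the classical derivative outside a countable set $N$, and the formula holds almost everywhere outside $\psi^{-1}(N)$.
The derivative of a Lipschitz function vanishes almost everywhere on each of its level sets.
So both sides vanish almost everywhere on $\psi^{-1}(N)$.
\end{proof}

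\subsection*{Proof of Theorem~\ref{th:forward}}
\begin{proof}
We have $\|\tilde\s_j-\s_j\|\le\kappa_je_{j-1}$ and $e_0=0$.
Lemma~\ref{th:testpoints} with $t=\kappa_jE_{j-1}^\delta$ gives, by induction, $e_j\le E_j^\delta$ for every $\delta$-separated pair and every $j\le D$.

To attain the bound, fix an input.
For each $j\le D$, choose a point $t_j\in T_j^\delta$ and a sign $\omega_j\in\{-1,1\}$.
Set all entries of $\W_j$ equal to $\omega_j\max A_j$, and choose $\bb_j$ so that all components of $\s_j$ equal $t_j$.
The output layer plays no role.
These choices produce a finite family $\mathcal F$ of $\delta$-separated pairs, which does not depend on $\lambda$.
In each of them, all neurons of layer $j$ have the same signed error $z_j$, and
\[
z_0=0,\qquad z_j=\sigma_{\lambda,j}(t_j+\omega_j\kappa_jz_{j-1})-\sigma_j(t_j).
\]
For a given $\lambda$, if $|z_{j-1}|=E_{j-1}^\delta$, then \eqref{eq:envelope} provides $t_j$ and $\omega_j$ with $|z_j|=E_j^\delta$.
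Therefore
\begin{equation}\label{eq:finite}
E_\ell^\delta(\lambda)=\max_{\mathcal F}e_\ell(\lambda)\qquad\text{for every }\lambda>0,
\end{equation}
which proves (i).

In (ii), sufficiency holds because each pair is $\delta$-separated for some $\delta$.
Necessity follows from \eqref{eq:finite}, since the maximum of finitely many $o(r)$ functions is $o(r)$.

For (iii), take $A_j=[-k/n_{j-1},k/n_{j-1}]$ and $\delta=1/k$.
The envelope is then $E_\ell^{[k]}$, so \eqref{eq:finite} gives necessity.
For large $k$, any given pair has weights in these alphabets and is $1/k$-separated, which gives sufficiency.
\end{proof}

\subsection*{Proof of Corollary~\ref{th:converse}}
\begin{proof}
For the Heaviside function we take $\delta_0=1$, and \eqref{eq:envelope} becomes
\begin{equation}\label{eq:heaviside}
E_\ell^{[k]}=\max\Big\{\sigma_{\lambda,\ell}\big(-\tfrac1k+kE_{\ell-1}^{[k]}\big),\ 1-\sigma_{\lambda,\ell}\big(-kE_{\ell-1}^{[k]}\big)\Big\}.
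\end{equation}
Put $r_0\coloneqq0$.
We claim that \eqref{eq:old} is equivalent to
\begin{equation}\label{eq:oldprime}
\sigma_{\lambda,\ell}(-\delta)=o(r_\ell)\quad\text{and}\quad1-\sigma_{\lambda,\ell}(-\kappa r_{\ell-1})=o(r_\ell)\qquad\text{for all }\delta,\kappa>0\text{ and all }\ell.
\end{equation}
Assume \eqref{eq:old}.
Its first condition gives $\sigma_{\lambda,\ell}(-\delta)<\eps r_\ell$ for small $\lambda$.
Its third condition makes $\sigma_{\lambda,\ell}^{-1}(1-\eps r_\ell)$ negative for small $\lambda$, and the fourth then makes it smaller than $-\kappa r_{\ell-1}$.
This proves \eqref{eq:oldprime}.
Conversely, \eqref{eq:oldprime} implies the third condition by monotonicity.
For small $\lambda$ it also gives
\[
\sigma_{\lambda,\ell}(-\delta)<\eps r_\ell<1-\eps r_\ell<\sigma_{\lambda,\ell}(-\kappa r_{\ell-1}).
\]
So both inverse values in \eqref{eq:old} exist and lie in $(-\delta,-\kappa r_{\ell-1})$.
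As $\delta$ and $\kappa$ are arbitrary, the other three conditions follow.

(i) Fix $k$.
If $E_{\ell-1}^{[k]}\le r_{\ell-1}$ for small $\lambda$, then \eqref{eq:heaviside} and \eqref{eq:oldprime}, with $\delta=1/(2k)$ and $\kappa=k$, give $E_\ell^{[k]}=o(r_\ell)$.
Conclude by induction and Theorem~\ref{th:forward}(iii).

(ii) By Theorem~\ref{th:forward}(iii), all the envelopes $E_\ell^{[k]}$ tend to zero.
Choose a strictly decreasing sequence $\lambda_j\to0$ with $E_\ell^{[j^2]}(\lambda)\le j^{-2}$ for all $\ell$ and all $\lambda\le\lambda_j$.
On $(\lambda_{j+1},\lambda_j]$, define $r_\ell\coloneqq jE_\ell^{[j^2]}$.
Then $r_\ell\le1/j$, and $r_\ell>0$ for $\ell\ge1$ by strict monotonicity.
When $j\ge\kappa$ and $j^{-2}\le\delta$, formula \eqref{eq:heaviside} bounds both left-hand sides in \eqref{eq:oldprime} by $E_\ell^{[j^2]}=r_\ell/j$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:backward}(i) and (ii)}
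\begin{proof}
We start with the claim about biases.
Fix the weights and, for each set of linearly dependent rows of $\W_1$, fix a non-trivial relation $\sum_ic_i\w_i=0$.
If (R1) fails, then $\sum_ic_i(\theta_i-b_{1,i})=0$ for one of these relations and some thresholds $\theta_i$.
If (R2) fails, then some bias belongs to a finite set determined by the weights and the quantisers.
So the non-regular biases lie in a finite union of hyperplanes.

\medskip\noindent\emph{Step 1: localisation.}
Fix $\m^*\in\mathcal R$ and $\x^*\in X_0$.
Let $I$ be the set of first-layer neurons whose pre-activation at $(\m^*,\x^*)$ is a threshold, and call that threshold $\theta_i$ for $i\in I$.
Let $Y$ be the set of patterns adjacent to $\x^*$.
For $\y\in Y$, let $\s_\ell^\y$ and $\x_\ell^\y$ be the pre-activations and features obtained by feeding $\y$ to the quantised layers $2,\dots,D$ with parameter $\m$.
By (R2) and induction on $\ell$, the features $\x_\ell^\y$ are constant for $\m$ near $\m^*$.
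Hence there are $\delta>0$ and open balls $V\ni\m^*$ and $U\ni\x^*$, independent of the noise, such that on $V\times U$:
\begin{itemize}
\item[(a)] there are uniformly bounded vectors $\vv_i=\vv_i(\m)$, $i\in I$, with $\w_i\cdot\vv_i=1$ and $\w_j\cdot\vv_i=0$ for $j\in I\setminus\{i\}$;
\item[(b)] $|s_{1,j}-\theta|\ge3\delta$ for all $j$ and all $\theta\in\Theta_1$, except for the pairs $(j,\theta)=(i,\theta_i)$ with $i\in I$;
\item[(c)] all components of $\s_\ell^\y$ have distance at least $3\delta$ from $\Theta_\ell$, for $\y\in Y$ and $2\le\ell\le D$.
\end{itemize}
At any point of $V\times U$, the neurons on a threshold belong to $I$ and the adjacent patterns belong to $Y$, so (R1) and (R2) hold there.
Covering $X_0$ with finitely many balls $U$ and intersecting the corresponding balls $V$ shows that $\mathcal R$ is open.

Both $R$ and $\g_\lambda$ are linear in $h$.
By a smooth partition of unity in $\x$, we may assume that $h$ vanishes for $\x$ outside a compact subset of one ball $U$.
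It suffices to prove that $R\in C^1(V)$ and that \eqref{eq:upper} holds on $V$.
Indeed, a finite cover of $\mathcal K$, with the smallest of the resulting values of $\delta$, then gives (ii).

Below, $\lambda$ is small, and the constants $C,c>0$ do not depend on $\lambda$, $\m\in V$ or $\x\in U$.
We write $\eta\coloneqq\eta_\delta$, $B\coloneqq\beta_3\cdots\beta_D$ and $\tau_\ell\coloneqq\Prob(|\nu_\ell|>\delta)\le\eta$.
All features and $\uu_L$ are bounded, and (a) bounds $\|\w_i\|$ from below for $i\in I$.

\medskip\noindent\emph{Step 2: stability near a pattern.}
Choose $\eps_0>0$ such that $\|\mathbf z\|\le\eps_0$ implies $\|\W_2\mathbf z\|\le\delta$ on $V$.
For $\y\in Y$ we claim that
\begin{equation}\label{eq:stable}
\|\tilde\x_1-\y\|\le\eps_0\quad\Longrightarrow\quad
\|\tilde\x_\ell-\x_\ell^\y\|+\|\sigma'_{\lambda,\ell}(\tilde\s_\ell)\|\le C\tau_\ell\qquad(2\le\ell\le D).
\end{equation}
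Indeed, $\|\tilde\s_2-\s_2^\y\|\le\delta$.
By (c), the components of $\tilde\s_2$ have distance at least $2\delta$ from $\Theta_2$, and $\sigma_2(\tilde\s_2)=\x_2^\y$.
Lemma~\ref{th:noise}(ii) gives the claim for $\ell=2$.
Then $\|\tilde\s_3-\s_3^\y\|\le C\tau_2\le\delta$, and the argument repeats.

For almost every $\x\in U$ we have $\x_1\in Y$.
Using \eqref{eq:stable} when $\|\tilde\x_1-\x_1\|\le\eps_0$, and boundedness otherwise, we get $\|\tilde\x_D-\x_D\|\le C\|\tilde\x_1-\x_1\|+C\tau_D$.
For $j\notin I$, (b) gives $|\tilde x_{1,j}-x_{1,j}|\le C\tau_1$.
For $i\in I$ and $z\in\R$, the functions $\sigma_1(s_{1,i}-z)$ and $\sigma_1(s_{1,i})$ differ only on finitely many slabs, whose volume within $U$ is at most $C\min\{|z|,1\}$.
Averaging over $z=\nu_1$, we conclude that
\begin{equation}\label{eq:L1}
\int_U\big(\|\tilde\x_D-\x_D\|+\|\Phi_{\lambda,\m}-\Phi_\m\|\big)\,d\x\le C\eta.
\end{equation}

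\medskip\noindent\emph{Step 3: the layers $2,\dots,D$.}
This step is needed only if $D\ge2$.
For $i\in I$, put $\pi_i(\x)\coloneqq F_1((s_{1,i}-\theta_i-\alpha_1)/\beta_1)$.
Let $\y=\y(\x)\in Y$ be the pattern that takes the upper of its two possible values at $i\in I$ exactly when $\pi_i\ge1/2$.
By \eqref{eq:explicit}, (b) and Lemma~\ref{th:noise}(ii),
\begin{equation}\label{eq:round}
|\tilde x_{1,i}-y_i|\le C\min\{\pi_i,1-\pi_i\}+C\tau_1\quad(i\in I),\qquad
|\tilde x_{1,j}-y_j|\le C\tau_1\quad(j\notin I).
\end{equation}
For $0<\eps<1/2$ and each second-layer neuron $k$, define
\[
Z_i\coloneqq\{\x\in U:\eps\le\pi_i\le1-\eps\},\qquad Z\coloneqq\bigcup_{i\in I}Z_i,\qquad I_k\coloneqq\{i\in I:|(\W_2)_{ki}|\ge\eps\}.
\]
With $C$ independent of $\eps$, \eqref{eq:round} gives
\begin{align}
\|\tilde\x_1-\y\|&\le C(\eps+\tau_1)&&\text{on }U\setminus Z,\label{eq:outZ}\\
|\tilde s_{2,k}-s_{2,k}^\y|&\le C(\eps+\tau_1)&&\text{on }U\setminus\textstyle\bigcup_{i\in I_k}Z_i.\label{eq:outZk}
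\end{align}
In \eqref{eq:outZk}, the terms with $i\in I\setminus I_k$ are small because their weights are.
Fix $\eps$ so that both bounds are at most $\min\{\eps_0,\delta\}$ for small $\lambda$.
From now on, constants may depend on $\eps$.

By Lemma~\ref{th:noise}(iii), $Z_i$ is the intersection of $U$ with a slab of thickness at most $C\beta_1$, and $\sigma'_{\lambda,1}(s_{1,i})\ge c/\beta_1$ on $Z_i$.
In particular, $Z_i$ is convex and $Z$ has volume at most $C\beta_1$.
The key estimate is
\begin{equation}\label{eq:key}
\int_Z\sigma'_{\lambda,2}(\tilde s_{2,k})\,d\x\le C\beta_1.
\end{equation}
Outside $\bigcup_{i\in I_k}Z_i$, the integrand is at most $C\tau_2$, by \eqref{eq:outZk}, (c) and Lemma~\ref{th:noise}(ii).
That part of $Z$ therefore contributes at most $C\beta_1$.
Now let $i\in I_k$.
A line $t\mapsto\x+t\vv_i$ meets $Z_i$ for $t$ in an interval $J$.
Let $\psi(t)$ be the value of $\tilde s_{2,k}$ along this line.
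By (a), almost everywhere on $J$,
\[
\psi'(t)=(\W_2)_{ki}\,\sigma'_{\lambda,1}(s_{1,i})+\sum_{j\notin I}(\W_2)_{kj}\,(\w_j\cdot\vv_i)\,\sigma'_{\lambda,1}(s_{1,j}).
\]
The first term has constant sign and modulus at least $c/\beta_1$, while the sum is $O(\tau_1)$.
So $\psi'$ has constant sign and $|\psi'|\ge c/\beta_1$, with a smaller $c$.
By Lemma~\ref{th:noise}(iv) and the boundedness of $\sigma_{\lambda,2}$,
\[
\int_J\sigma'_{\lambda,2}(\psi)\,dt\le C\beta_1\Big|\int_J(\sigma_{\lambda,2}\circ\psi)'\,dt\Big|\le C\beta_1.
\]
Integrating over the lines parallel to $\vv_i$ that meet $U$, and summing over $i\in I_k$, proves \eqref{eq:key}.

On $U\setminus Z$, \eqref{eq:stable} and \eqref{eq:outZ} give $\|\uu_\ell\|\le C\eta$ for $2\le\ell\le D$.
On $Z$, Lemma~\ref{th:noise}(i) gives $\|\uu_\ell\|\le C/B$ for $\ell\ge3$, and hence $\|\uu_2\|\le(C/B)\sum_k\sigma'_{\lambda,2}(\tilde s_{2,k})$.
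The volume bound on $Z$ and \eqref{eq:key} now yield
\begin{equation}\label{eq:inner}
\int_U\|\uu_\ell\|\,d\x\le C(\rho+\eta)\qquad(2\le\ell\le D).
\end{equation}
So the components of $\g_\lambda$ in these layers are $O(\rho+\eta)$.

\medskip\noindent\emph{Step 4: the first and last layers.}
For $j\notin I$, we have $|u_{1,j}|\le C\tau_1\|\uu_2\|$.
By \eqref{eq:inner}, or by the boundedness of $\uu_2$ if $D=1$,
\begin{equation}\label{eq:far}
\int_U|u_{1,j}|\,d\x\le C(\rho+\eta)\qquad(j\notin I).
\end{equation}
For $i\in I$, we use the standard device of moving the derivative onto the smooth data.
The components of $\g_\lambda$ belonging to neuron $i$ are $\int\phi\,u_{1,i}\,d\x$, where $\phi$ is $1$ or a coordinate of $\x$.
Put $h_{i,\phi}(\y,\x)\coloneqq\vv_i\cdot\nabla_\x[\phi(\x)h(\y,\x)]$.
The function $\x\mapsto\phi(\x)h(\Phi_{\lambda,\m}(\x),\x)$ is Lipschitz with compact support in $U$.
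By Lemma~\ref{th:noise}(iv) and (a), its derivative along $\vv_i$ equals
\[
\phi\,u_{1,i}+\phi\sum_{j\notin I}(\w_j\cdot\vv_i)\,u_{1,j}+h_{i,\phi}(\Phi_{\lambda,\m}(\x),\x)
\]
almost everywhere on each line parallel to $\vv_i$.
The integral of this derivative is zero.
Since $h\in C^2$, the function $h_{i,\phi}$ is Lipschitz in $\y$ on bounded sets, uniformly in $\m\in V$.
Thus \eqref{eq:L1} and \eqref{eq:far} give
\begin{equation}\label{eq:first}
\int\phi\,u_{1,i}\,d\x=-\int h_{i,\phi}(\Phi_\m(\x),\x)\,d\x+O(\rho+\eta).
\end{equation}
For the output layer, \eqref{eq:L1} gives directly
\begin{equation}\label{eq:last}
\int\uu_L\,(\tilde\x_D^\top,1)\,d\x=\int\nabla_\y h(\Phi_\m(\x),\x)\,(\x_D^\top,1)\,d\x+O(\eta).
\end{equation}

\medskip\noindent\emph{Step 5: identification of the limit.}
By \eqref{eq:inner}--\eqref{eq:last}, there is a vector field $\g$ on $V$, independent of the noise and of the schedule, with $\sup_V\|\g_\lambda-\g\|\le C(\rho+\eta)$.
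Apply this bound to an auxiliary choice: centred normal noise with $\beta_1=\lambda^D$ and $\beta_\ell=\lambda$ for $\ell\ge2$.
For this choice $\rho\to0$, and $R_\lambda$ is $C^1$ with $\nabla R_\lambda=\g_\lambda\to\g$ uniformly on $V$.
Also, $R_\lambda\to R$ uniformly on $V$ by \eqref{eq:L1}.
Hence $R\in C^1(V)$ and $\nabla R=\g$.
This proves \eqref{eq:upper} for the original noise and schedule.
It also shows that the components of $\nabla R$ in layers $2,\dots,D$ vanish on $\mathcal R$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:backward}(iii)}
\begin{proof}
We may assume that $\min\sigma_\ell=0$ and $\max\sigma_\ell=1$.
Indeed, an increasing affine change of the levels is absorbed by a fixed invertible linear change of $(\W_{\ell+1},\bb_{\ell+1})$.
This preserves regularity and changes gradient errors by bounded factors.

Let $\theta_\ell\coloneqq\min\Theta_\ell$, and let $\Delta_\ell\in(0,1]$ be the jump there.
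Put $\gamma\coloneqq\delta_0$, choose $M>\max_{\theta\in\Theta_2}|\theta|$, and put $G\coloneqq8(M+A+1)$.
We use two neurons in layer $2$ and one in every other layer.
The remaining neurons get zero incoming and outgoing weights, and biases that are not thresholds.
Let $t$ be the first input coordinate.
Define $\m^*$ by
\begin{gather*}
s_1=\theta_1+t,\qquad s_{2,1}=G\Big(\frac{x_1}{\Delta_1}-\frac14\Big),\qquad s_{2,2}=G\Big(\frac{x_1}{\Delta_1}-\frac34\Big),\\
s_3=\theta_3+\gamma(x_{2,1}+x_{2,2}-1),\qquad s_\ell=\theta_\ell+\gamma\Big(x_{\ell-1}-\frac{\Delta_{\ell-1}}2\Big)\quad(4\le\ell\le D),
\end{gather*}
with first output equal to $x_D$.
Take $X_0=[-\gamma,\gamma]^{n_0}$ and $h(\y,\x)=(1+y_1)^2p(\x)$, where $p$ is a smooth density supported in $X_0$ with $p(0)>0$.

Condition (R1) is clear.
The adjacent patterns are $x_1=0$ and $x_1=\Delta_1$.
For both, $|s_{2,k}|\ge G/4>M$, and the second layer outputs $(0,0)$ and $(1,1)$ respectively.
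Then $s_3=\theta_3\mp\gamma$, and $s_\ell=\theta_\ell\mp\gamma\Delta_{\ell-1}/2$ for $\ell\ge4$.
None of these values is a threshold, so $\m^*\in\mathcal R$.
Let $\mathcal K\subset\mathcal R$ be a closed ball centred at $\m^*$.

Let $\zeta_\ell$ be the median of $\xi_\ell$.
By Lemma~\ref{th:noise}(iii), it is unique and $f_\ell\ge c$ near $\zeta_\ell$.
Put $z_\ell\coloneqq\theta_\ell+\alpha_\ell+\beta_\ell\zeta_\ell$.
Then $z_\ell\to\theta_\ell$ and, by \eqref{eq:explicit}, $\sigma_{\lambda,\ell}(z_\ell)\to\Delta_\ell/2$.
Define $\m_\lambda$ by changing only the biases of $\m^*$: replace $\theta_\ell$ with $z_\ell$ for $\ell\ge3$, and $\Delta_{\ell-1}/2$ with $\sigma_{\lambda,\ell-1}(z_{\ell-1})$ for $\ell\ge4$.
Then $\m_\lambda\to\m^*$, so $\m_\lambda\in\mathcal K$ for small $\lambda$.
For Heaviside activations and centred symmetric noise, $\m_\lambda=\m^*$.

We evaluate the regularised network with parameter $\m_\lambda$ on the slab
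\[
P_\lambda\coloneqq\Big\{\x:\tfrac7{16}\le F_1\Big(\frac{t-\alpha_1}{\beta_1}\Big)\le\tfrac9{16}\Big\}.
\]
Its thickness is a positive constant times $\beta_1$, and it approaches $\{t=0\}$.
Hence $\int_{P_\lambda}p\ge c\beta_1$.
On $P_\lambda$, the other thresholds of $\sigma_1$ contribute $o(1)$, so $\tilde x_1/\Delta_1\in[3/8,5/8]$ for small $\lambda$.
It follows that $\tilde s_{2,1}\ge M+A+1$ and $\tilde s_{2,2}\le-(M+A+1)$.
Once $|\alpha_2|\le1$, both $1-\tilde x_{2,1}$ and $\tilde x_{2,2}$ lie in $[0,\Prob(\beta_2|\xi_2|>A)]$.
By \eqref{eq:tail}, $|\tilde s_3-z_3|=o(\beta_3\cdots\beta_D)$, uniformly on $P_\lambda$.
Moreover, for $3\le\ell<D$,
\[
|\tilde s_{\ell+1}-z_{\ell+1}|=\gamma\,|\sigma_{\lambda,\ell}(\tilde s_\ell)-\sigma_{\lambda,\ell}(z_\ell)|\le\frac{C}{\beta_\ell}\,|\tilde s_\ell-z_\ell|.
\]
By induction, $|\tilde s_\ell-z_\ell|=o(\beta_\ell\cdots\beta_D)$, and in particular this distance is $o(\beta_\ell)$, for $3\le\ell\le D$.
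Consequently $\sigma'_{\lambda,\ell}(\tilde s_\ell)\ge c/\beta_\ell$ on $P_\lambda$.

The component of $\g_\lambda(\m_\lambda)$ belonging to the bias of the third layer is
\[
\int2(1+\tilde x_D)\,p(\x)\,\gamma^{D-3}\prod_{\ell=3}^D\sigma'_{\lambda,\ell}(\tilde s_\ell)\,d\x.
\]
The integrand is non-negative, and restricting it to $P_\lambda$ gives the lower bound $c\beta_1/(\beta_3\cdots\beta_D)=c\rho$.
The same component of $\nabla R(\m_\lambda)$ is zero by Step~5 above.
This proves (iii).
The final equivalence in the theorem follows from (ii), (iii) and $\eta_\delta\to0$.
\end{proof}

\subsection*{Proof of Corollary~\ref{th:power}}
\begin{proof}
For (i) and (ii), we apply Theorem~\ref{th:forward}(iii) and write $t\coloneqq kE_{\ell-1}^{[k]}$.

(i) Call a function negligible if it is $O(\lambda^N)$ for every $N$, and suppose by induction that $t$ is negligible.
In \eqref{eq:envelope}, a threshold different from the test point $s$ contributes at most $C\,\Prob(|\nu_\ell|>1/(2k))$ for small $\lambda$.
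This is negligible by Markov's inequality.
If $s$ is itself a threshold, its contribution in the first case is at most
\[
\Delta_s\Prob(\nu_\ell>-t)=\Delta_s\Prob\big(\xi_\ell>(1-o(1))\lambda^{a_\ell-d_\ell}\big).
\]
In the second case it is $\Delta_s|F_\ell(\pm t/\beta_\ell)-1/2|\le Ct/\beta_\ell$.
Both are negligible, and so is $E_\ell^{[k]}$.

(ii) By \eqref{eq:heaviside}, $E_\ell^{[k]}=\max\{\Prob(\nu_\ell\le t-1/k),\Prob(\nu_\ell>-t)\}$.
If $t=o(\lambda^{a_\ell})$, the first term is $O(\lambda^{qd_\ell})$ and the second has exact order $\lambda^{q(d_\ell-a_\ell)}$.
Under the stated inequalities, induction therefore gives $E_\ell^{[k]}\asymp\lambda^{q(d_\ell-a_\ell)}\to0$.
If the inequality fails at $\ell$, then $E_{\ell-1}^{[k]}\ge\Prob(\nu_{\ell-1}>0)\ge c\lambda^{a_\ell}$ for small $\lambda$, with $c$ independent of $k$.
For $k\ge1/c$ we get $t\ge\lambda^{a_\ell}$, so $E_\ell^{[k]}\ge\Prob(\xi_\ell>0)=1/2$.

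(iii) Markov's inequality gives \eqref{eq:tail}, and $\rho=\lambda^{d_1-(d_3+\dots+d_D)}$.
Apply Theorem~\ref{th:backward}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bengio2013} Y.~Bengio, N.~L\'eonard and A.~Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432, 2013.
\bibitem{Eamaz2027} A.~Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.
\bibitem{Hubara2018} I.~Hubara, M.~Courbariaux, D.~Soudry, R.~El-Yaniv and Y.~Bengio. Quantized neural networks: training neural networks with low precision weights and activations. \emph{Journal of Machine Learning Research}, 18, 2018.
\bibitem{Kim2020} H.~Kim, K.~Kim, J.~Kim and J.-J.~Kim. BinaryDuo: reducing gradient mismatch in binary activation network by coupling binary activations. arXiv:2002.06517, 2020.
\bibitem{Lee2018} W.~Lee, H.~Yu and H.~Yang. Reparameterization gradient for non-differentiable models. In \emph{NeurIPS}, 2018.
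\bibitem{Leonardi2020} G.~P.~Leonardi and M.~Spallanzani. Analytical aspects of non-differentiable neural networks. arXiv:2011.01858, 2020.
\bibitem{Severa2019} W.~Severa, C.~M.~Vineyard, R.~Dellana, S.~J.~Verzi and J.~B.~Aimone. Training deep neural networks for binary communication with the Whetstone method. \emph{Nature Machine Intelligence}, 1, 2019.
\bibitem{Smith2026} E.~Gibson Smith and B.~Islam. Layerwise progressive freezing: a training scaffold for depth-scalable binary networks. arXiv:2606.27759, 2026.
\bibitem{Spallanzani2019} M.~Spallanzani, L.~Cavigelli, G.~P.~Leonardi, M.~Bertogna and L.~Benini. Additive noise annealing and approximation properties of quantized neural networks. arXiv:1905.10452, 2019.
\bibitem{Spallanzani2022} M.~Spallanzani, G.~P.~Leonardi and L.~Benini. Training quantised neural networks with STE variants: the additive noise annealing algorithm. In \emph{CVPR}, 2022. arXiv:2203.11323.
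\bibitem{Wagner2024} D.~Wagner, B.~Khajwal and C.-H.~L.~Ong. Diagonalisation SGD: fast \& convergent SGD for non-differentiable models via reparameterisation and smoothing. In \emph{AISTATS}, 2024. arXiv:2402.11752.
\bibitem{Yin2019} P.~Yin, J.~Lyu, S.~Zhang, S.~Osher, Y.~Qi and J.~Xin. Understanding straight-through estimator in training activation quantized neural nets. In \emph{ICLR}, 2019.
\end{thebibliography}

\end{document}
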